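# The price of convexity in the synthesis of constrained robust feedback policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how much is lost when the sublevel-set conditions for constrained robust synthesis are convexified. The setting is a time-varying linear fractional model over a finite horizon $N$, with affine policies, quadratic value functions and a convex cone of multipliers. The loss is the worst-case factor by which the constraints must be widened, relative to the lossless conditions. The energy-to-peak relaxation loses exactly $\sqrt{N+1}$. The smallest loss of any convex set of initial states is $(1+o(1))\sqrt{N/\ln N}$, and one explicit semidefinite program attains this rate. For $\alpha\ge4$ and $N\ge17\alpha^2\ln\alpha$, loss $\alpha$ takes $2^{\Theta(N/(\alpha^2\ln\alpha))}$ convex programs. A number of programs independent of the system dimensions suffices for every loss above $5/4$ and for no loss below it. Finally, loss $N^{1/2-\varepsilon}$ is NP-hard to achieve with four states, and any fixed loss below $5/4$ is NP-hard to achieve for $N=2$.

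## I. Introduction

In this paper, we study the conservatism that convexity forces on the joint design of feedforward inputs, feedback gains and safety certificates for uncertain systems.

Gramlich, Scherer, Häring and Ebenbauer [1] extend the predictive controller of [2] to time-varying affine policies. Their certificate is a sequence of quadratic value functions whose sublevel sets lie inside the constraints. To obtain linear matrix inequalities (LMIs), they replace this inclusion by a sufficient energy-to-peak condition. They remark that the lossless $S$-procedure describes the inclusion exactly, but that they did not succeed in convexifying it. This suggests a quantitative question: *how closely can one convex program, or a given number of them, approximate the lossless conditions?*

The question also concerns ellipsoidal tubes, which go back at least to [3]. As we show, the lossless conditions describe the design of such a tube with free centers, shapes, gains and contraction multipliers. In time-invariant peak-to-peak synthesis, the single contraction multiplier is found by a line search [4]. Over a horizon, the problem is convex once the shape and the gain are fixed [5]. Otherwise, it is treated by nonlinear optimal control [6] or by sequential convex programming with hand-tuned multipliers [7]. General bilinear matrix inequalities are NP-hard [8], and obstructions to exact LMI reformulations are studied in [9]. We are not aware of earlier approximation guarantees or lower bounds for the joint problem.

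Table I summarizes our answer. It concerns feasibility, not the certified cost. Its benchmark is the best lossless certificate, which can itself be conservative. The upper bounds count semidefinite programs (SDPs) with $O(N)$ variables for fixed system dimensions, and we do not analyze their bit complexity.

**Table I.** Worst-case loss against the number of SDPs.

| Method | # SDPs | Loss | Lower bound |
|---|---|---|---|
| Energy-to-peak [1] | $1$ | $\sqrt{N+1}$ | attained by an example |
| Constant discount | $1$ | $(1+o(1))\sqrt{N/\ln N}$ | optimal, including the constant |
| Block discounts | $2^{\lceil 12N/(\alpha^2\ln\alpha)\rceil}$ | $\alpha\ge4$ | exponent of optimal order for long horizons |
| Gridded discounts | $C_\alpha^N$ | $\alpha>5/4$ | threshold $5/4$ optimal |

Several ingredients are borrowed. The dualization step follows [1], [15]. Bounding a square root by its tangent is common in covariance steering [10]. Our lower bounds use the wrapping effect of ellipsoids [11], the midpoint argument of [12], and the Label Cover decoding of [13], [14].

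Section II relates the lossless conditions to tubes and analyzes the relaxation of [1]. Sections III and IV treat one and several convex programs, and Section V treats arbitrary algorithms. Section VI gives an example. The longer proofs are in the appendix.

## II. The lossless conditions and the energy-to-peak relaxation

Consider the system

$$
\begin{aligned}
x_{k+1}&=f_k+A_kx_k+B_k^1u_k+B_k^2w_k,\qquad x_0=\bar x,\\
y_k&=g_k^1+C_k^1x_k+D_k^{11}u_k+D_k^{12}w_k,\\
v_{ki}&=g_{ki}^2+C_{ki}^2x_k+D_{ki}^{21}u_k,\\
z_k&=g_k^3+C_k^3x_k+D_k^{31}u_k+D_k^{32}w_k,
\end{aligned}\tag{1}
$$

with $N\ge1$ steps and finitely many constrained outputs $v_{ki}$ at each time $k=0,\dots,N$. We write $|\cdot|$ for the Euclidean norm. A disturbance is admissible if $(z_k,w_k)^\top M(z_k,w_k)\ge0$ for all $M\in\mathcal M$. We assume the following throughout.

- $\mathcal M$ is a convex cone of symmetric matrices with $M^{11}\succ0$ and $M^{22}\prec0$. Their inverses form a convex cone $\mathcal M'$ described by LMIs.
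- For each $k$, some $M\in\mathcal M$ is negative definite on the vectors $(D_k^{32}w,w)$. This well-posedness condition is automatic if $D_k^{32}=0$.

For an affine policy, $x^+,y,v_{ki},z$ denote the closed-loop signals at time $k$ as functions of $(x,w)$. We abbreviate $m_k=(z,w)^\top M_k(z,w)$.

Given $P_f\succ0$, the *lossless conditions at level* $\gamma>0$ ask for an affine policy, multipliers $M_k\in\mathcal M$, a number $\nu$ and functions $V_k(x)=(1,x)^\top P_k(1,x)$ with $P_k\succ0$ such that

$$V_k(x)\ge|y|^2+m_k+V_{k+1}(x^+)\quad\text{for all }x,w,\tag{2a}$$

$$V_0(\bar x)\le\nu,\qquad P_N\succeq P_f,\tag{2b}$$

$$V_k(x)\le\nu\ \Rightarrow\ |v_{ki}|\le\gamma .\tag{2c}$$

The relaxation of [1] replaces (2c) by

$$\nu|v_{ki}|^2\le\gamma^2V_k(x)\quad\text{for all }x.\tag{3}$$

Let $\gamma_*(\bar x)$ and $\gamma_{\rm pk}(\bar x)$ be the infimal feasible levels with (2c) and (3), respectively, and let

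$$\mathcal F(\gamma)=\{\bar x:\gamma_*(\bar x)\le\gamma\}.$$

Every affine policy admits a solution $(\hat V_k)$ of (2a) with $\hat P_k\succ0$ and $\hat P_N=P_f$. Indeed, going backward in time, a large multiple of the well-posedness multiplier makes the right side of (2a) strictly concave in $w$. Any sufficiently large $\hat P_k$ then dominates its maximum over $w$.

A *tube* consists of an affine policy, multipliers, numbers $\lambda_k,\beta_k>0$ and functions $W_k(x)=(x-c_k)^\top Q_k^{-1}(x-c_k)$, with $Q_k\succ0$ and $c_0=\bar x$, such that

$$W_{k+1}(x^+)+m_k\le\lambda_kW_k(x)+\beta_k\quad\text{for all }x,w.\tag{4}$$

Its *levels* are $\rho_0=0$ and $\rho_{k+1}=\lambda_k\rho_k+\beta_k$. Every admissible trajectory satisfies $W_k(x_k)\le\rho_k$.

**Proposition 1.**

*(i) If a tube satisfies $|v_{ki}|\le\gamma$ on $\{W_k\le\rho_k\}$ for all $k,i$, then $\gamma_*\le\gamma$.*

*(ii) If $\gamma_*<\gamma$, there is a tube with $\lambda_k=1-\theta_k$ and $\beta_k=\theta_k\in(0,1)$ such that $|v_{ki}|\le\gamma$ on $\{W_k\le1\}$ for all $k,i$.*

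*Proof.* See Appendix A. ∎

Along a tube, write $v_{ki}=\bar v_{ki}+\Gamma_{ki}Q_k^{-1/2}(x-c_k)$. The bound in (ii) then reads

$$|\eta^\top\bar v_{ki}|+|\Gamma_{ki}^\top\eta|\le\gamma\quad\text{for all }|\eta|\le1.\tag{5}$$

**Theorem 1.** *We have $\gamma_*\le\gamma_{\rm pk}\le\sqrt{N+1}\,\gamma_*$. For every $N$, some problem with one state has $\gamma_*=1$ and $\gamma_{\rm pk}=\sqrt{N+1}$.*

*Proof.* The first inequality holds because (3) implies (2c). For the second, let $\gamma>\gamma_*$, take the tube of Proposition 1(ii), and set

$$U_k=W_k+1+\sum_{j=k}^{N-1}\theta_j .$$

Then $U_{k+1}(x^+)+m_k\le U_k(x)$ and $U_0(\bar x)\le N+1$. By (5), the matrix $(\bar v_{ki}\ \ \Gamma_{ki})$ has norm at most $\gamma$, so $|v_{ki}|^2\le\gamma^2(1+W_k)\le\gamma^2U_k$. Hence $V_k=\hat V_k+tU_k$ and $\nu=\hat V_0(\bar x)+t(N+1)$ satisfy (2a), (2b) and (3) at level $\gamma\sqrt{\nu/t}$. Let $t\to\infty$.

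For sharpness, take $x^+=w$, $z=1$, $\bar x=0$, $v_{k1}=x$, $v_{k2}=1$ and the multipliers $\tau(z^2-w^2)$ with $\tau>0$. The tubes with $W_k=x^2$, $\beta_k=1$ and $\lambda_k\to0$ show $\gamma_*=1$.

Now write a solution of the relaxation as $V_k=\mu_k+S_k(x-c_k)^2$. Condition (3) gives $S_k\ge\nu/\gamma^2$ and $\mu_N\ge\nu/\gamma^2$. Averaging (2a) over $w=\pm1$ at $x=c_k$ gives $\mu_k\ge\mu_{k+1}+S_{k+1}$. Thus $\nu\ge\mu_0\ge(N+1)\nu/\gamma^2$. ∎

## III. The case of one convex program

A program that is jointly convex in $\bar x$ and its variables accepts a convex set of initial states. For $\alpha\ge1$, we therefore define $\kappa(N,\alpha)$ as the least $\kappa$ such that every problem of horizon $N$, of any dimensions, admits convex sets $\mathcal C_1,\dots,\mathcal C_\kappa$ with

$$\mathcal F(1)\subseteq\mathcal C_1\cup\dots\cup\mathcal C_\kappa\subseteq\mathcal F(\alpha).\tag{6}$$

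Lower bounds on $\kappa$ apply to such programs regardless of their size.

For the upper bounds, we fix a *schedule* $\lambda\in(0,1]^N$ and a *budget* $\sigma\ge1$, and replace (5) by

$$|\eta^\top\bar v_{ki}|+|\Gamma_{ki}^\top\eta|^2\le h\quad\text{for all }|\eta|\le1.\tag{7}$$

Write the policy as $u=\bar u_k+Y_kQ_k^{-1}(x-c_k)$. Then $\bar v_{ki}=g_{ki}^2+C_{ki}^2c_k+D_{ki}^{21}\bar u_k$. Define $\widetilde M_k=M_k^{-1}$, $S_{ki}=C_{ki}^2Q_k+D_{ki}^{21}Y_k$ and

$$
d_k=\begin{pmatrix}f_k+A_kc_k+B_k^1\bar u_k-c_{k+1}\\ g_k^3+C_k^3c_k+D_k^{31}\bar u_k\end{pmatrix},\quad
R_k=\begin{pmatrix}A_kQ_k+B_k^1Y_k\\ C_k^3Q_k+D_k^{31}Y_k\end{pmatrix},\quad
J_k=\begin{pmatrix}0&-B_k^2\\ I&-D_k^{32}\end{pmatrix}.
$$

**Proposition 2.** *Condition (4) is equivalent to*

$$
\begin{pmatrix}\operatorname{diag}(Q_{k+1},0)+J_k\widetilde M_kJ_k^\top&d_k&R_k\\ d_k^\top&\beta_k&0\\ R_k^\top&0&\lambda_kQ_k\end{pmatrix}\succeq0,\tag{8a}
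$$

*and (7) is equivalent to the existence of $\tau_{ki}$ with*

$$
\begin{pmatrix}h-\tau_{ki}&\bar v_{ki}^\top/2&0\\ \bar v_{ki}/2&\tau_{ki}I&S_{ki}\\ 0&S_{ki}^\top&Q_k\end{pmatrix}\succeq0.\tag{8b}
$$

*Proof.* After homogenization, (4) says that $\Pi=\operatorname{diag}(Q_{k+1}^{-1},M_k,-\beta_k,-\lambda_kQ_k^{-1})$ is nonpositive on the subspace of vectors $(e^+,z,w,t,e)$ with

$$(e^+,z)=(B_k^2w,D_k^{32}w)+d_kt+R_kQ_k^{-1}e .$$

The dimension of this subspace equals the number of negative eigenvalues of $\Pi$. By the dualization lemma [15], the condition is equivalent to nonnegativity of $\Pi^{-1}$ on the orthogonal complement. The nonstrict version is valid because a violating vector $p$ would yield a vector $\Pi^{-1}p$ that enlarges a maximal nonpositive subspace, and the converse is symmetric.

The complement consists of the vectors $(\eta_1,J_k^\top\eta,-d_k^\top\eta,-Q_k^{-1}R_k^\top\eta)$ with $\eta=(\eta_1,\eta_2)$. A Schur complement gives (8a). The second claim follows from $\Gamma_{ki}\Gamma_{ki}^\top=S_{ki}Q_k^{-1}S_{ki}^\top$, the $S$-lemma and a Schur complement. ∎

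For fixed $\lambda$ and $\sigma$, we obtain the SDP

$$
\begin{aligned}
\text{minimize }\ &h\\
\text{s.t. }\ &\text{(8a), (8b)},\quad Q_k\succ0,\quad\beta_k>0,\quad\widetilde M_k\in\mathcal M',\\
&c_0=\bar x,\quad\rho_0=0,\quad\rho_{k+1}=\lambda_k\rho_k+\beta_k\le\sigma .
\end{aligned}\tag{9}
$$

Its infimum is convex in $\bar x$. Let $\mathcal C(\lambda,\sigma)$ be the convex set on which this infimum is at most $1$, and put

$$
\phi(\sigma)=\max_{0\le b\le1}\big(1-b^2+\sqrt\sigma\,b\big)=\begin{cases}1+\sigma/4,&\sigma\le4,\\ \sqrt\sigma,&\sigma\ge4.\end{cases}\tag{10}
$$

One schedule can stand in for many sequences $\theta$, because the functions $W_k$ can be rescaled. We say that $\lambda$ *covers* $\theta\in(0,1)^N$ with budget $\sigma$ if there are $s_0,\dots,s_N\ge1$ such that, with $\rho_0=0$,

$$s_{k+1}(1-\theta_k)\le\lambda_ks_k,\qquad\rho_{k+1}:=\lambda_k\rho_k+s_{k+1}\theta_k\le\sigma.\tag{11}$$

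A finite family of schedules is a *$\sigma$-cover* if every $\theta$ is covered by one of its members.

**Proposition 3.** *For a $\sigma$-cover, the sets $\mathcal C(\lambda,\sigma)$ satisfy (6) with $\alpha=\phi(\sigma)$.*

*Proof.* A feasible point of (9) is a tube. By (7), it satisfies

$$|v_{ki}|\le\max_{0\le b\le\sqrt h}\big(h-b^2+\sqrt\sigma\,b\big)\quad\text{on }\{W_k\le\sigma\}.$$

Proposition 1(i) and $h\downarrow1$ give $\mathcal C(\lambda,\sigma)\subseteq\mathcal F(\phi(\sigma))$.

Conversely, let $\bar x\in\mathcal F(1)$ and $\gamma>1$. Take the tube of Proposition 1(ii) and a schedule $\lambda$ that covers its sequence $\theta$. The functions $s_kW_k$ satisfy (4) with this schedule, the multipliers $s_{k+1}M_k$ and $\beta_k=s_{k+1}\theta_k$. The rescaling divides $\Gamma_{ki}$ by $\sqrt{s_k}\ge1$, so (5) implies (7) with $h=\gamma^2$. Since the family is finite, one schedule works along a sequence $\gamma\downarrow1$. ∎

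The upper bounds thus reduce to a covering problem that does not involve the system.

**Lemma 1.**

*(i) A constant schedule $\lambda\in(0,1)$ is by itself a $\sigma$-cover for $\sigma=\lambda^{-N}+(1-\lambda)^{-1}$.*

*(ii) For $\sigma\ge16$, there is a $\sigma$-cover with at most $2^{\lceil24N/(\sigma\ln\sigma)\rceil}$ members.*

*(iii) For $\sigma>1$, there is a $\sigma$-cover with at most $C^N$ members, where $C$ depends only on $\sigma$.*

*Proof.* See Appendix B, where the schedules are given explicitly. ∎

All our lower bounds use $y=0$ and $P_f=I$. The first construction has the state $(\xi,a,b)\in\mathbb R^d\times\mathbb R^2$ and one scalar uncertainty $|w|\le|z|$ with multipliers $\tau(z^2-w^2)$. Initially $a=b=0$. The constrained outputs are $a$ and $b$ at all times, and possibly some affine functions of $\xi$. The dynamics are composed of two kinds of pieces.

- A *register step* sets $\xi^+$ to an affine function of $(\xi,u)$, with $a^+=b^+=0$ and $z=0$.
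- A *test* of an affine function $\zeta$ of $\xi$ keeps $\xi$ fixed for $L+1$ steps. In the first step, $z=1-\zeta$ and $(a^+,b^+)=(0,w)$. In the other $L$ steps, $z=\zeta$ and $(a^+,b^+)=(w,b)$.

For $\zeta=0$, a tube has to remember one disturbance. For $\zeta=1$, it has to absorb a new disturbance at every step. In between it has to do both, which makes ellipsoids grow exponentially. We call the trajectory with $w=0$ *nominal*.

**Lemma 2.**

*(i) Suppose some nominal trajectory satisfies the constraints at level $1$ and has all tested values in $\{0,1\}$. Then $\gamma_*\le1$.*

*(ii) If $\gamma_*<\gamma$, then some nominal trajectory satisfies the constraints at level $\gamma$, and all its tested values obey*

$$|1-\zeta|\le\gamma\exp\!\big(-L\zeta^2/(2\gamma^2)\big).\tag{12}$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *As $N\to\infty$,*

$$\inf\{\alpha:\kappa(N,\alpha)=1\}=(1+o(1))\sqrt{N/\ln N}.$$

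*The SDP (9) attains this rate with the constant schedule $\lambda=((\ln N)^2/N)^{1/N}$ and the budget of Lemma 1(i). The lower bound holds already for three states and one scalar uncertainty.*

*Proof.* Since $(1-e^{-t})^{-1}\le1+1/t$, this schedule has the budget

$$\sigma\le\frac N{(\ln N)^2}+1+\frac N{\ln N-2\ln\ln N}.$$

Proposition 3 gives the upper bound.

For the lower bound, let $d=1$ and perform a single test of $\zeta=\xi$ with $L=N-1$. The states $(0,0,0)$ and $(1,0,0)$ belong to $\mathcal F(1)$. If $\kappa(N,\alpha)=1$, the segment between them lies in $\mathcal F(\alpha)$. We may assume $\alpha^2\le N$. Taking $\xi=1-1/\ln N$ and $\gamma\downarrow\alpha$ in (12) yields

$$(N-1)(1-1/\ln N)^2\le\alpha^2(\ln N+2\ln\ln N).\qquad∎$$

## IV. The case of several convex programs

Using more schedules lowers the budget toward $1$, and hence the loss toward $\phi(1)=5/4$. A second construction shows that this constant is unavoidable.

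The state is $(\xi,a)\in\mathbb R^D\times\mathbb R^D$ with $D=4q^2$ for an integer $q$. The uncertainty is $|w_j|\le|z_j|$, with multipliers $\sum_j\tau_j(z_j^2-w_j^2)$. The first $N-1$ steps are register steps. The last step and the only constrained outputs, imposed at time $N$, are

$$z=\xi,\qquad\xi^+=\xi,\qquad a^+=w/q,\qquad v_j^\pm=1-\xi_j\pm a_j.\tag{13}$$

**Lemma 3.**

*(i) If some nominal trajectory ends at $\xi\in\{0,1\}^D$ with exactly $D/4$ ones, then $\gamma_*\le1$.*

*(ii) For each $\gamma\in(1,5/4)$ there is $\delta>0$, depending only on $\gamma$, with the following property. If $\gamma_*<\gamma$, then some nominal trajectory ends at a vector $\xi$ with $\xi_j\ge-1/4$ for all $j$ and $|\xi_j-1/4|>\delta$ for more than $\delta D$ indices.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *For every $N\ge1$, the following bounds hold. The upper bounds are attained by SDPs of the form (9).*

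*(i) $\kappa(N,\alpha)\le2^{\lceil12N/(\alpha^2\ln\alpha)\rceil}$ for $\alpha\ge4$.*

*(ii) $\kappa(N,\alpha)\le C_\alpha^N$ for $\alpha>5/4$, where $C_\alpha$ depends only on $\alpha$.*

*(iii) $\kappa(N,\alpha)\ge2^{\lfloor N/(11\alpha^2\ln(2\alpha))\rfloor}$ for $\alpha\ge1$.*

*(iv) $\kappa(N,\alpha)=\infty$ for $1\le\alpha<5/4$.*

*In particular, $\log\kappa(N,\alpha)=\Theta(N/(\alpha^2\ln\alpha))$, uniformly for $\alpha\ge4$ and $N\ge17\alpha^2\ln\alpha$.*

*Proof.* Parts (i) and (ii) follow from Proposition 3 and Lemma 1 with $\phi(\sigma)=\alpha$.

For (iii), let $L=\lfloor8\alpha^2\ln(2\alpha)\rfloor+1$, so that $L+1\le11\alpha^2\ln(2\alpha)$. Let $d$ be the exponent in (iii). Test each of the $d$ coordinates of $\xi$, and fill the remaining horizon with register steps $\xi^+=\xi$. All $2^d$ initial states with $\xi\in\{0,1\}^d$ lie in $\mathcal F(1)$. The midpoint of any two has a coordinate $1/2$. Since $\alpha\exp(-L/(8\alpha^2))<1/2$, inequality (12) excludes this midpoint from $\mathcal F(\alpha)$. Hence no set in (6) contains two of these states.

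For (iv), use (13) with register steps $\xi^+=\xi$, and take $\delta$ from Lemma 3 for some $\gamma\in(\alpha,5/4)$. Split the coordinates into groups of four. Let the random vector $X$ have a single one in each group, placed uniformly and independently. Its mean is $\mathbf 1/4$, its covariance is at most $I/4$, and $(X,0)\in\mathcal F(1)$.

If (6) holds, one of the sets contains $(X,0)$ with probability at least $1/\kappa$. It then contains $(\xi,0)$, where $\xi$ is the conditional mean of $X$ on this event. Jensen's inequality, applied in the direction of $\xi-\mathbf 1/4$, gives $|\xi-\mathbf 1/4|^2\le\kappa/4$. Lemma 3(ii) gives $|\xi-\mathbf 1/4|^2>\delta^3D$. Since $D$ can be arbitrarily large, $\kappa$ cannot be finite. ∎

## V. The case of arbitrary algorithms

The bounds above leave room for a change of variables that depends nonlinearly on $\bar x$, and for methods that are not convex at all. The next result applies to these too. All problem data are rational.

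**Theorem 4.**

*(i) For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\gamma_*\le1$ from $\gamma_*\ge N^{1/2-\varepsilon}$. This holds for four states, one input and one scalar uncertainty.*

*(ii) For every $\alpha\in(1,5/4)$, it is NP-hard to distinguish $\gamma_*\le1$ from $\gamma_*\ge\alpha$. This holds for $N=2$, with diagonal uncertainty and unrestricted dimensions.*

*(iii) Assume the exponential time hypothesis, and let the dimensions be unrestricted. There is $c>0$ such that, for every integer $\alpha\ge2$, no algorithm distinguishes $\gamma_*\le1$ from $\gamma_*\ge\alpha$ in time $2^{cN/(\alpha^2\ln\alpha)}$ times a polynomial in the input length.*

*Proof.* See Appendix D. ∎

Unless P = NP, the lossless conditions therefore have no exact reformulation that can be built and solved in polynomial time. Moreover, no polynomial-time method improves on the exponent $1/2$ that the relaxation of [1] achieves by Theorem 1.

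## VI. Example

Consider the three-state system from the proof of Theorem 2 with $N=1001$. Every initial state $(\xi,0,0)$ with $\xi\in[0,1]$ robustly satisfies $|a|,|b|\le1$, and both endpoints have $\gamma_*\le1$. At $\xi=0.9$, however, (12) requires $0.1\le\gamma e^{-405/\gamma^2}$. The right side increases with $\gamma$ and equals $9e^{-5}<0.061$ at $\gamma=9$. Hence $\gamma_*>9$ at this point.

At this horizon, every single convex set thus loses more than a factor $9$ in the worst case. The SDP (9) with $\lambda=e^{-0.004}$ and $\sigma=306$ loses less than $17.5$ on every problem. The worst-case loss of the energy-to-peak relaxation is $\sqrt{1002}\approx31.7$.

The example also shows the scope of the lower bounds. They concern the search for quadratic certificates, and a certificate of another type may accept the whole segment.

## VII. Conclusion

In this article, we quantified the cost of convexifying the lossless sublevel-set conditions over a finite horizon. It has two sources. The contraction multipliers cause a loss that grows with the horizon and can be traded against the number of SDPs. The coupling of the center and the width of the tube leaves a factor $5/4$ that no number of programs depending only on the horizon removes. The lower bounds in Theorems 2–4 use multiplicative uncertainty. The best efficiently achievable loss for purely additive disturbances remains open, as does the corresponding trade-off for the certified cost.

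## Appendix

### A. Proof of Proposition 1

(i) Let $\Lambda_k=\prod_{j<k}\lambda_j$ and $q_k=(W_k-\rho_k)/\Lambda_k$. Then $q_0(\bar x)=0$, and (4) gives

$$q_{k+1}(x^+)+m_k/\Lambda_{k+1}\le q_k(x).$$

Choose $R$ such that $q_k+R\ge0$ for all $k$. For $t>0$, the choice

$$V_k=\hat V_k+t(q_k+R),\qquad\nu=\hat V_0(\bar x)+tR$$

satisfies (2a) and (2b), because $\mathcal M$ is a convex cone. Moreover, $V_k\le\nu$ implies $q_k\le\hat V_0(\bar x)/t$. The latter sets are compact and decrease to $\{W_k\le\rho_k\}$ as $t\to\infty$. Hence (2c) holds at any given level above $\gamma$ once $t$ is large.

(ii) Take a solution of (2) at a level below $\gamma$, and let $\varepsilon>0$. For large $T$,

$$V_0'(x):=\nu+\varepsilon+T|x-\bar x|^2\ge V_0(x)\quad\text{for all }x.$$

Put $V_k'=V_k-k\varepsilon$ for $k\ge1$, and $\mu_k=\min V_k'$. Then $V_{k+1}'(x^+)+m_k\le V_k'(x)-\varepsilon$. Since $m_k\ge0$ at $w=0$, we get $\mu_{k+1}\le\mu_k-\varepsilon$. The numbers $r_k=\nu+2\varepsilon-\mu_k$ are therefore positive and strictly increasing.

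The functions $W_k=(V_k'-\mu_k)/r_k$ satisfy

$$r_{k+1}W_{k+1}(x^+)+m_k\le r_kW_k(x)+r_{k+1}-r_k .$$

After division by $r_{k+1}$, this is (4) with $\theta_k=1-r_k/r_{k+1}$. Finally, $\{W_k\le1\}\subseteq\{V_k\le\nu+(N+2)\varepsilon\}$. By compactness, $|v_{ki}|\le\gamma$ on this set for small $\varepsilon$. ∎

### B. Proof of Lemma 1

For (i) and (ii), set $s_N=1$ and $s_k=\max\{1,s_{k+1}(1-\theta_k)/\lambda_k\}$. The first condition in (11) holds, and

$$\rho_{k+1}-s_{k+1}=\lambda_k(\rho_k-s_k)+\big[\lambda_ks_k-s_{k+1}(1-\theta_k)\big].$$

The bracket vanishes if $s_k>1$ and is at most $\theta_k$ if $s_k=1$. Unrolling both recursions gives

$$\rho_k\le\max_{k\le j\le N}\prod_{i=k}^{j-1}\frac{1-\theta_i}{\lambda_i}+\sum_{j<k}\theta_j\prod_{j<i<k}\lambda_i .\tag{14}$$

(i) For a constant schedule, the two terms in (14) are at most $\lambda^{-N}$ and $(1-\lambda)^{-1}$.

(ii) Let $H=\frac13\ln(\sigma/4)$ and $L=\lfloor\sigma H/2\rfloor$. For $\sigma\ge16$ we have $L\ge\sigma H/4\ge\sigma\ln\sigma/24$. Split the horizon into blocks of length $L$, of which the last may be shorter. The family consists of the $2^{\lceil N/L\rceil}$ schedules that equal $e^{-H/L}$ on some blocks, called *active*, and $1$ on the others.

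Given $\theta$, put $\Theta_k=\sum_{j<k}\theta_j$. Activate a block $[k,k')$ exactly if $(\Theta_k,\Theta_{k'}]$ contains a multiple of $H$.

An interval $[k,j)$ then contains at most $(\Theta_j-\Theta_k)/H+1$ active blocks and partly overlaps at most two more. Since $1-\theta_i\le e^{-\theta_i}$, the first term in (14) is at most $e^{3H}=\sigma/4$.

In the second term, the active times contribute at most $(1-e^{-H/L})^{-1}\le1+\sigma/2$. On each maximal run of inactive blocks, the $\theta_j$ sum to less than $H$. Two such runs are separated by a full active block, which discounts by $e^{-H}$. The inactive times therefore contribute at most $H/(1-e^{-H})\le1+H$. Altogether,

$$\rho_k\le3\sigma/4+2+H\le\sigma .$$

(iii) Choose $\delta>0$ and an integer $J\ge1$ such that $e^\delta R\le\sigma$, where $R=(1-e^{-J\delta})^{-1}$. The family is $\{1,e^{-\delta},\dots,e^{-J\delta}\}^N$. Given $\theta$, define

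$$g_k=\min\{-\ln(1-\theta_k),J\delta\},\qquad G_k=\sum_{j<k}g_j,\qquad n_k=\lfloor G_k/\delta\rfloor .$$

The schedule $\lambda_k=e^{-\delta(n_{k+1}-n_k)}$ belongs to the family. With $s_k=e^{G_k-\delta n_k}\in[1,e^\delta)$, we have

$$\lambda_ks_k=s_{k+1}e^{-g_k}\ge s_{k+1}(1-\theta_k),\qquad\frac{\rho_{k+1}}{s_{k+1}}=e^{-g_k}\frac{\rho_k}{s_k}+\theta_k .$$

Both $(1-\theta_k)R+\theta_k$ and $e^{-J\delta}R+1$ are at most $R$. By induction $\rho_k/s_k\le R$, so $\rho_k\le\sigma$. ∎

### C. Proofs of Lemmas 2 and 3

*Lemma 2(i).* Apply the given inputs in open loop, and let $\hat x_k,\hat z_k$ be the nominal signals. Call $b$ *live* after each step of a test with $\zeta=0$. Call $a$ *live* after each of the last $L$ steps of a test with $\zeta=1$. Let $\ell_k(x)$ be the live coordinate at time $k$, or $0$ if there is none, and let $r_k(x)$ collect the other coordinates of $x-\hat x_k$. Set

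$$W_k=\ell_k^2+T_k|r_k|^2 .$$

We choose the weights $T_k\ge1/\varepsilon$ backward in time, distinguishing two cases.

- If $\hat z_k=1$, then $w$ is written into the live coordinate. With $m_k=z^2-w^2$, the left side of (4) is $z^2+T_{k+1}|r_{k+1}(x^+)|^2$. Both $z-1$ and $r_{k+1}(x^+)$ are linear in $r_k(x)$. For large $T_k$, (4) holds with $(\lambda_k,\beta_k)=(\varepsilon,1+\varepsilon)$.
- If $\hat z_k=0$, then $z$ is linear in $r_k(x)$, and $\ell_{k+1}(x^+)$ is $0$ or $\ell_k(x)$. With $m_k=T_{k+1}(z^2-w^2)$, the left side of (4) is at most $\ell_k^2$ plus a quadratic form in $r_k$. For large $T_k$, (4) holds with $(\lambda_k,\beta_k)=(1,\varepsilon)$.

As $\varepsilon\to0$, we have $\rho_k\le1+o(1)$. On $\{W_k\le\rho_k\}$, this gives $|\ell_k|\le1+o(1)$ and $r_k=o(1)$. Proposition 1(i) yields $\gamma_*\le1$.

*Lemma 3(i).* Let $S$ be the set of the $q^2$ indices with nominal final value $\xi_j=1$. Use open-loop inputs and

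$$W_k=T_k|x-\hat x_k|^2\quad(k<N),\qquad W_N=\sum_{j\in S}a_j^2+T_N|r|^2,$$

where $r$ collects the other coordinates of $x-\hat x_N$ and $T_N=1/\varepsilon$.

In the last step, choose $\tau_j=1/q^2$ for $j\in S$ and $\tau_j=T_N/q^2$ otherwise. Then $w$ cancels, and the left side of (4) is $q^{-2}\sum_{j\in S}\xi_j^2$ plus a quadratic form in $x-\hat x_{N-1}$. For large $T_{N-1}$, it is at most $W_{N-1}+1+\varepsilon$. The register steps admit $(\lambda_k,\beta_k)=(1,\varepsilon)$ as before, so $\rho_N=1+N\varepsilon$. Hence $|v_j^\pm|\le1+o(1)$ on $\{W_N\le\rho_N\}$, and $\gamma_*\le1$.

For the remaining parts we need one geometric fact. If an ellipsoid with shape matrix $Q\succ0$ contains an axis-parallel box with half-sides $p_j$, then

$$\sum_jp_j^2/Q_{jj}\le1.\tag{15}$$

To see this, average the defining inequality over the vertices of the box and use $(Q^{-1})_{jj}\ge1/Q_{jj}$. Note that $\sqrt{Q_{jj}}$ is the half-width of the ellipsoid in coordinate $j$.

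Now let $\gamma_*<\gamma$. Take the tube of Proposition 1(ii) and its nominal closed-loop trajectory $\hat x_k$. By (4), admissible steps map $\{W_k\le1\}$ into $\{W_{k+1}\le1\}$, and $W_k(\hat x_k)<1$. The slice $E_k$ of $\{W_k\le1\}$ at $\xi=\hat\xi_k$ is thus a nondegenerate ellipsoid.

*Lemma 2(ii).* Each $E_k$ lies in $[-\gamma,\gamma]^2$. Let $h_k$ be its half-width in $b$. After the first step of a test, $h_k\ge|1-\zeta|$. In each of the next $L$ steps, $E_{k+1}$ contains a rectangle with half-sides $|\zeta|$ and $h_k$. By (15),

$$h_k^2/h_{k+1}^2\le1-\zeta^2/\gamma^2\le e^{-\zeta^2/\gamma^2}.$$

The final half-width is at most $\gamma$, which gives (12).

*Lemma 3(ii).* Write $\xi=\hat\xi_N$. On $E_N$ we have $|a_j|\le\gamma-|1-\xi_j|$. These bounds must be positive, so $\xi_j\ge-1/4$. Also, $E_N$ contains a box with half-sides $|\xi_j|/q$. By (15),

$$\frac1D\sum_j\psi(\xi_j)\le\frac14,\qquad\psi(t)=\frac{t^2}{(\gamma-|1-t|)^2}.$$

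Since $\psi(1/4)=(4\gamma-3)^{-2}>1/4$, there is $\delta>0$ with $(1-\delta)\psi>1/4$ on $[1/4-\delta,1/4+\delta]$. More than $\delta D$ of the $\xi_j$ must lie outside this interval. ∎

### D. Proof of Theorem 4

A *double test* tests $\zeta$ and then $1-\zeta$. One of these two values is at least $1/2$. If $\gamma_*<\alpha$, Lemma 2(ii) therefore gives

$$\operatorname{dist}(\zeta,\{0,1\})\le\alpha\exp\!\big(-L/(8\alpha^2)\big).\tag{16}$$

In all reductions, $\bar x=0$.

*Part (i).* We reduce from Subset Sum with positive integers $t_1,\dots,t_d$, target $t_0$ and input length $B$. Set

$$S=\sum_{i=1}^dt_i,\qquad p=\lceil1/\varepsilon\rceil,\qquad\alpha=B^p,\qquad L=8\alpha^2\lceil\log_2(4\alpha S)\rceil .$$

Let $\xi\in\mathbb R^2$. For $i=1,\dots,d$, perform the register step $\xi^+=(u,\xi_2+t_iu)$, followed by a double test of $\xi_1$. At the final time, add the constrained output $4\alpha(\xi_2-t_0)$.

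A solution of the Subset Sum instance gives $\gamma_*\le1$ by Lemma 2(i). Conversely, let $\gamma_*<\alpha$. By (16), each loaded input is within $1/(4S)$ of a bit $e_i$. Together with the final constraint, this gives $|\sum_it_ie_i-t_0|\le1/4+1/4$. By integrality, the bits solve the instance.

The horizon is $N=d(2L+3)\le B^{2p+3}$ for large $B$. Hence the reduction is polynomial and $N^{1/2-\varepsilon}\le\alpha$.

*Part (ii).* We use the hardness of Smooth Label Cover ([13], as stated in [14, Theorem 2.1]). An instance is a regular graph on a vertex set $\mathcal V$, with maps $\pi_{ev}:\{1,\dots,R\}\to\{1,\dots,R'\}$ for each edge $e$ and endpoint $v$. A labeling satisfies an edge if the labels of its endpoints have the same image.

For all $\varepsilon_1,\varepsilon_2>0$, there are constants $R,R'$, and a constant $t$ depending only on $\varepsilon_1$, such that the following holds. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\varepsilon_1$ of the edges, even if

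- all fibers of the maps $\pi_{ev}$ have at most $t$ elements, and
- at each vertex, any two distinct labels have the same image on at most a fraction $\varepsilon_2$ of the incident edges.

Take $\delta$ from Lemma 3 for $\gamma=\alpha$, and set

$$\tau=\delta^3/2,\qquad\varepsilon_1=\delta\tau^2/64,\qquad\varepsilon_2=\frac\delta4\Big(\frac\tau{8t}\Big)^2 .$$

For $p_v\in\mathbb R^R$, write $p_v(I)=\sum_{i\in I}p_{vi}$. Consider the affine space of families $(p_v)$ with

$$\sum_ip_{vi}=1,\qquad p_v(\pi_{ev}^{-1}(j))=p_{v'}(\pi_{ev'}^{-1}(j))\quad\text{for all }e=\{v,v'\}\text{ and }j.$$

If this space is empty, the instance is unsatisfiable and we output a problem with the constant constrained output $2$. Otherwise, parametrize it by the input $u_0$. A register step loads the coordinates

$$\xi_{v,\chi}=p_v(\chi^{-1}(1)),\qquad v\in\mathcal V,\quad\chi\in\{1,2,3,4\}^R,$$

each repeated $|\mathcal V|$ times. Then $D=4q^2$ with $q=|\mathcal V|2^{R-1}$. The second step is (13).

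For a satisfying labeling, let $p_v$ be the indicator of the label of $v$. Then $\xi$ is binary with $D/4$ ones, so $\gamma_*\le1$.

Conversely, let $\gamma_*<\alpha$, and take $(p_v)$ from Lemma 3(ii). All subset sums of $p_v$ are at least $-1/4$ and the total sum is $1$, so $\|p_v\|_1\le2$. Call $v$ *heavy* if $\|p_v\|_\infty\ge\tau$.

If $v$ is not heavy and $\chi$ is uniform, then $\xi_{v,\chi}$ has mean $1/4$ and variance $\frac3{16}\|p_v\|_2^2\le\tau$. By Chebyshev's inequality, it deviates from $1/4$ by more than $\delta$ with probability at most $\delta/2$. By Lemma 3(ii), at least a fraction $\delta/2$ of the vertices is therefore heavy. By regularity, at least a fraction $\delta/2$ of the edges has a heavy endpoint.

We decode as in [13], [14]. Let

$$\mathcal A_v=\{i:|p_{vi}|\ge\tau/2\},\qquad\mathcal B_v=\{i:|p_{vi}|\ge\tau/(4t)\},$$

so that $|\mathcal A_v|\le4/\tau$ and $|\mathcal B_v|\le8t/\tau$. For all but a fraction $(8t/\tau)^2\varepsilon_2=\delta/4$ of the edges, both maps are injective on the respective sets $\mathcal B_v$.

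Consider such an edge $\{v,v'\}$ with $|p_{vi}|\ge\tau$ for some $i$, and let $j=\pi_{ev}(i)$. The sum over the fiber of $j$ has modulus at least $3\tau/4$ at $v$, and hence also at $v'$. The fiber at $v'$ has at most one element in $\mathcal B_{v'}$, and its remaining elements contribute at most $\tau/4$. It therefore meets $\mathcal A_{v'}$.

Choose labels independently and uniformly from the nonempty sets $\mathcal A_v$, and arbitrarily elsewhere. The expected fraction of satisfied edges is at least $(\delta/4)(\tau/4)^2=\varepsilon_1$. Thus every instance of the second kind has $\gamma_*\ge\alpha$.

*Part (iii).* Take a 3-SAT formula with $n$ variables and $m$ clauses. Write each clause as $l_1+l_2+l_3=1+e_1+e_2$, with two new binary variables $e_1,e_2$. This gives linear equations in $d=n+2m$ binary unknowns.

Load $\xi=u\in\mathbb R^d$ and double-test every coordinate with $L=8\alpha^2\lceil\log_2(20\alpha)\rceil$. At the final time, add $4\alpha$ times each residual as a constrained output.

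A satisfiable formula gives $\gamma_*\le1$. If $\gamma_*<\alpha$, then (16) puts each coordinate within $1/20$ of a bit. After rounding, every residual is an integer of modulus at most $1/4+5/20$, so the formula is satisfiable.

The horizon is $N=1+2d(L+1)\le C(n+m)\alpha^2\ln\alpha$ with an absolute constant $C$. An algorithm as in (iii) would thus solve 3-SAT in time $2^{cC(n+m)}$ times a polynomial. For small $c$, this contradicts the exponential time hypothesis by the sparsification lemma [16]. ∎
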